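\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Pol}{\mathcal{P}}

\title{The Worst-Case Variability of an Autoregressive Specification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collinearity can make the variance of a regression estimate arbitrarily large. In an autoregression it also makes the series predictable, and the two effects compete. We determine the worst outcome exactly. Over all stationary AR($p$) models, the least upper bound of the $k$-th largest eigenvalue of the asymptotic covariance matrix of the coefficient estimates is $\binom{2p-2}{p-1}\big/\binom{2p-2}{k-1}$. The spectra of nested fits need not interlace, but these worst-case spectra do. The main step shows that, among MA($m$) processes with a given innovation variance, $m$ times differenced white noise is the hardest to predict from any finite past. We also find the sharp bound for the product of the $k$ largest eigenvalues, show that exactly $\min(p,q)$ eigenvalues are unbounded in ARMA($p,q$) models, and obtain the best constant in an endpoint inequality for exponential sums.
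\end{abstract}

\noindent\textbf{Keywords:} Autoregression $\cdot$ Yule--Walker Equations $\cdot$ Variance-Bias Tradeoff $\cdot$ Eigenvalue Interlacing $\cdot$ Toeplitz Matrices $\cdot$ Orthogonal Polynomials $\cdot$ ARMA

\section{Introduction}
A larger model is expected to buy a better fit at the price of a less stable estimate. Barr, Shaw and Sobel \cite{BSS} measure this price by the spectral radius of the covariance matrix of the estimate. They compare nested specifications, autoregressions among them, by means of Cauchy's interlacing theorem. In a linear model the price has no ceiling, since the design can approach collinearity while the noise stays fixed. An autoregression lacks this freedom, because its design and its response come from the same series. A near linear relation among the lags is also a good forecast, so it reduces the noise. We ask how much variance an autoregression of a given order can have, eigenvalue by eigenvalue.

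\subsection{The Variance Ceiling of an Autoregression}
Let $V_p$ be the asymptotic covariance matrix of the Yule--Walker estimate of order $p$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Our main result, Theorem~\ref{main}, is that the supremum of $\lambda_k(V_p)$ over all stationary AR($p$) models is
\begin{equation}\label{Lambda}
\Lambda_{p,k}=\binom{2p-2}{p-1}\Big/\binom{2p-2}{k-1},\qquad 1\le k\le p.
\end{equation}
Table~\ref{tab} lists the first values. The ceiling on the spectral radius grows like $4^{p-1}/\sqrt{\pi p}$. At the other end of the spectrum, $\Lambda_{p,p-m}\to e^{c^2}$ when $p\to\infty$ and $m/\sqrt p\to c$. Thus on the order of $\sqrt p$ directions are estimated with bounded asymptotic variance, whatever the process, and no larger order can be guaranteed.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
\toprule
 & $k=1$ & $2$ & $3$ & $4$ & $5$ & $6$\\
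\midrule
$p=1$ & $1$\\
$2$ & $2$ & $1$\\
$3$ & $6$ & $3/2$ & $1$\\
$4$ & $20$ & $10/3$ & $4/3$ & $1$\\
$5$ & $70$ & $35/4$ & $5/2$ & $5/4$ & $1$\\
$6$ & $252$ & $126/5$ & $28/5$ & $21/10$ & $6/5$ & $1$\\
\bottomrule
\end{tabular}
\caption{The worst-case eigenvalues $\Lambda_{p,k}$. Consecutive rows interlace.}\label{tab}
\end{table}

\section{The Specification of an Autoregressive Model}
Our conventions follow Brockwell and Davis \cite{BD}. Let $(X_t)$ be a real stationary series with mean zero and autocovariances $\gamma_j=\int z^j\,d\mu$. The spectral measure $\mu$ lives on the unit circle and is assumed to have infinite support. Put $\Gamma_p=(\gamma_{i-j})_{i,j=0}^{p-1}$, and let $\sigma_p^2$ be the mean squared error of the best linear forecast of $X_t$ from $X_{t-1},\dots,X_{t-p}$. The series is AR($p$) if
\[
X_t=a_1X_{t-1}+\dots+a_pX_{t-p}+\epsilon_t
\]
is a causal recursion with i.i.d.\ errors of finite variance. We allow $a_p=0$. By continuity, excluding this case would change none of our suprema.

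Earlier work bears on the top of the spectrum and on the orders of magnitude. The conditioning bound of [Cybenko, 1980] \cite{Cy} implies $\lambda_1(V_p)\le4^{p-1}$. The exact value for $k=1$ follows quickly from Carath\'eodory's representation of a Toeplitz matrix \cite{GS}, which also underlies the method of [Pisarenko, 1973] \cite{Pi}. The case $k=p$ is elementary. We know of no earlier sharp bound for general $k$.

For those eigenvalues we are led to monic polynomials of degree $n$ with $m$ prescribed zeros and small norm. For zeros on the circle, bounds of the form $\exp(O(m^2/n))$ come from the construction of [Hal\'asz, 1983] \cite{Ha}; see [Totik and Varj\'u, 2007] \cite{TV}. Related estimates, sharp in order, appear in [Denisov, 2016] \cite{De}. The continuous analogue is an inequality for exponential sums, whose best constant [Erd\'elyi, 2017] \cite{Er} placed between $m$ and $\pi m/2$. We solve the $L^2$ problem exactly for all $n$ and $m$, and deduce that this constant is $m$.

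\textsc{Estimation}. The Yule--Walker estimate $\widehat a$ solves the normal equations formed from the sample autocovariances of $N$ observations. For an AR($p$) series, $\sqrt N(\widehat a-a)$ is asymptotically normal with mean zero and covariance
\[
V_p=\sigma_p^2\,\Gamma_p^{-1}
\]
\cite[Theorem 8.1.1]{BD}. We define $V_p$ by this formula for every stationary series. The sample autocovariances are the moments of the periodogram, so our upper bounds also hold exactly for the estimated matrix $\widehat V_p$ in every nonconstant sample.

\subsection{Model Nesting}
If a nested specification is correct, dropping the unused lags leaves the error variance unchanged, and Cauchy's theorem compares the two covariance matrices. Otherwise the error variance changes too. Let $\rho_1,\rho_2\in(-1,1)$ be the first two partial autocorrelations. Then $V_1=1-\rho_1^2$, and $V_2$ has eigenvalues $(1-\rho_2^2)(1\pm\rho_1)$. The ratio
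\[
\frac{\lambda_1(V_2)}{\lambda_1(V_1)}=\frac{1-\rho_2^2}{1-|\rho_1|}
\]
takes every positive value. So the orderings proposed for time series in \cite{BSS}, read as statements about $V_p$, do not hold series by series. Interlacing will return when we pass to the worst case.

\section{Variance and Prediction in Autoregressive Models}
Since $\sigma_p^2\le\sigma_{p-1}^2$,
\begin{equation}\label{ratio}
\lambda_k(V_p)=\frac{\sigma_p^2}{\lambda_{p-k+1}(\Gamma_p)}\le\frac{\sigma_{p-1}^2}{\lambda_{p-k+1}(\Gamma_p)}.
\end{equation}
We therefore need to bound a forecast error by a single eigenvalue of a Toeplitz matrix.

\subsection{The Prediction Error of a Spectral Measure}
Let $\Pol_d$ be the space of complex polynomials of degree at most $d$, with $\Pol_{-1}=\{0\}$. An integral with no displayed measure is taken over $z=e^{i\theta}$ with respect to $d\theta/2\pi$. We identify a weight $w$ with the measure $w\,d\theta/2\pi$.

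\begin{definition}
For a finite positive measure $\mu$ of infinite support on the circle, the \textsc{prediction error} of order $d$ is
\[
E_d(\mu)=\min\Big\{\int|P|^2d\mu:\ P\text{ monic of degree }d\Big\}.
\]
The minimizer is denoted by $\Phi_d$, and its \textsc{reversal} is $\Phi_d^*(z)=z^d\overline{\Phi_d(1/\bar z)}$.
\end{definition}

For a spectral measure, $E_d(\mu)=\sigma_d^2$ and $\det\Gamma_p=E_0E_1\cdots E_{p-1}$. We use the following classical facts, whose proofs are in \cite[Chapters 1 and 2]{Si}.

\begin{theorem}[Szeg\H o]\label{szego}
In $L^2(\mu)$ we have $\Phi_d\perp\Pol_{d-1}$ and $\Phi_d^*\perp z\Pol_{d-1}$. The zeros of $\Phi_d$ lie in the open unit disk. Moreover,
\[
E_{d+1}=(1-|\alpha_d|^2)E_d,\qquad\text{where }\alpha_d=\langle z\Phi_d,\Phi_d^*\rangle_\mu/E_d .
\]
For a weight $w$, the errors $E_d(w)$ decrease to $\exp\int\log w$. $\square$
\end{theorem}

\noindent\textbf{Notation for the bound:} For integers $0\le m\le n$ put
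\[
B(n,m)=\frac{(n+m)!\,(n-m)!}{(n!)^2}=\prod_{j=1}^m\Big(1+\frac m{n-m+j}\Big).
\]
Then $\Lambda_{p,k}=B(p-1,p-k)$, and for fixed $m$,
\begin{equation}\label{Brec}
\frac{B(n+1,m)}{B(n,m)}=1-\frac{m^2}{(n+1)^2},\qquad B(n,m)=1+\frac{m^2}{n}+O(n^{-2}).
\end{equation}

\section{Bounding the Variances of Autoregressive Models}
The argument has two steps. The first replaces the given series by a moving average of order $m=p-k$. The second finds the moving average that is hardest to predict.

A Hermitian Toeplitz matrix $H=(h_{i-j})_{i,j=0}^n$ defines a Hermitian form on $\Pol_n$ by $[z^i,z^j]=h_{i-j}$. The next claim is a finite-dimensional form of Pontryagin's invariant subspace theorem, and belongs to the Iohvidov--Krein theory of indefinite Toeplitz forms \cite{Io,GLR}. We include a proof.

\begin{claim}\label{toeplitz}
Suppose $H$ has at most $m$ negative eigenvalues, where $m\le n$. Then there is a monic $U$ of degree $m$, with all its zeros in the closed unit disk, such that $[Uq,Uq]\ge0$ for every $q\in\Pol_{n-m}$.
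\end{claim}

\begin{proof}
The case $m=0$ is trivial, so let $n\ge m\ge1$. If the leading $n\times n$ block of $H$ is nonsingular, there is a unique monic $\Phi$ of degree $n$ that is orthogonal to $\Pol_{n-1}$ for the form. Put $\chi=z\Phi+\Phi^*$. The discriminant of $\chi$ is a rational function of the real and imaginary parts of the $h_j$. It is nonzero at $H=I$, where $\chi=z^{n+1}+1$. Hence $\chi$ is defined and has simple roots for a dense set of $H$.

For small $\varepsilon>0$, all matrices near $H+\varepsilon I$ are nonsingular and have at most $m$ negative eigenvalues. The admissible $U$ form a compact set, so the conclusion passes to limits. We may therefore assume that $H$ is nonsingular and that $\chi$ is defined and has simple roots.

Let $S$ be multiplication by $z$ modulo $\chi$, acting on $\Pol_n$. Then $Sf=zf$ for $f\in\Pol_{n-1}$, and $S\Phi=-\Phi^*$. The Toeplitz property gives $[zf,zf]=[f,f]$ on $\Pol_{n-1}$, and $[f^*,g^*]=[g,f]$ for reversal in degree $n$. Thus $\Phi^*$ is orthogonal to $z\Pol_{n-1}$ and $[\Phi^*,\Phi^*]=[\Phi,\Phi]$. It follows that $S$ preserves the form.

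As $\xi$ runs over the roots of $\chi$, the polynomials $v_\xi=\chi/(z-\xi)$ form a basis of $\Pol_n$, and $Sv_\xi=\xi v_\xi$. Consequently
\[
[v_\xi,v_\eta]=0\quad\text{unless}\quad\xi\bar\eta=1.
\]
Since the form is nondegenerate, it splits orthogonally into lines and planes. Each root on the circle gives a line with $[v_\xi,v_\xi]\ne0$. The other roots come in pairs $\xi,1/\bar\xi$. Each pair gives a plane spanned by two null vectors, which contributes exactly one negative eigenvalue.

Let $Z$ consist of the roots in the open disk and the roots on the circle with $[v_\xi,v_\xi]<0$. Then $|Z|$ is the number of negative eigenvalues, so $|Z|\le m$. The $v_\xi$ with $\xi\notin Z$ are mutually orthogonal and satisfy $[v_\xi,v_\xi]\ge0$. They span the space of polynomials in $\Pol_n$ that vanish on $Z$. Take $U=z^{m-|Z|}\prod_{\xi\in Z}(z-\xi)$.
\end{proof}

For the second step, fix $m\ge1$. For $\zeta=(\zeta_1,\dots,\zeta_m)$ in the closed unit polydisk, put
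\[
w_\zeta(z)=\prod_{i=1}^m|z-\zeta_i|^2,\qquad |z|=1.
\]
Every MA($m$) spectral density with innovation variance one has this form. Being a ratio of positive Toeplitz determinants, $E_d(w_\zeta)$ is a smooth function of $\zeta\in\mathbb C^m$, also where zeros coincide. Call $\zeta$ \textsc{critical} for $E_d$ if the derivative of $E_d(w_\zeta)$ vanishes in all directions for each $\zeta_i$ in the open disk, and along the circle for each $\zeta_i$ on the circle. Every maximizer over the closed polydisk is critical.

\begin{claim}\label{critical}
If $\zeta$ is critical for $E_d$, then the coefficient $\alpha_d$ of $w_\zeta$ satisfies
\[
|\alpha_d|\le\frac m{d+m+1}.
\]
The point $\zeta=(1,\dots,1)$ is critical for every $E_d$, and equality holds there.
\end{claim}

Criticality cannot be dropped. For $m=2$ and $w=|z^2+\sqrt2z+1|^2$, one has $|\alpha_0|=1/\sqrt2>2/3$. The proof uses the integration by parts customary for semiclassical weights \cite{IW}. The function $g/G$ that appears in it is the Schur function of Khrushchev's formula \cite{Kh}.

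\begin{proof}
Write $w=w_\zeta$, $\Phi=\Phi_d$, $E=E_d$ and $\alpha=\alpha_d$. Put
\[
b=\Phi/\Phi^*,\qquad \nu=|\Phi|^2w/E .
\]
Then $b$ is a finite Blaschke product, $\nu$ is a probability density, and $\alpha=\int zb\nu$. Define
\[
G(x)=\int\frac{z\,\nu}{z-x},\qquad g(x)=\int\frac{\bar b\,\nu}{z-x}.
\]
These functions are analytic for $|x|<1$. The integrals also converge when $x$ is one of the $\zeta_i$ on the circle, because $w$ has a double zero there.

For all these $x$, the polynomial $R=(\Phi-b(x)\Phi^*)/(z-x)$ lies in $\Pol_{d-1}$. The relations $\langle zR,\Phi^*\rangle_w=0$ and $\langle R,\Phi\rangle_w=0$ read
\begin{equation}\label{repro}
\int\frac{zb\,\nu}{z-x}=b(x)G(x),\qquad \int\frac{\nu}{z-x}=b(x)g(x).
\end{equation}
Since $z/(z-x)=1+x/(z-x)$, the second relation gives
\begin{equation}\label{Gg}
G(x)=1+x\,b(x)g(x).
\end{equation}

\emph{An identity for $\alpha$.} Regard $w=\prod_i(z-\zeta_i)(z^{-1}-\bar\zeta_i)$ as a Laurent polynomial, so that
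\[
\frac{zw'}{w}=m+\sum_{i=1}^m\Big(\frac{\zeta_i}{z-\zeta_i}-\frac1{1-\bar\zeta_iz}\Big).
\]
On the circle, $zb\nu=z^{1-d}\Phi^2w/E$. Applying $z\,d/dz$ to a Laurent polynomial produces a function with integral zero. Therefore
\[
0=(1-d)\alpha+\frac2E\langle z^2\Phi',\Phi^*\rangle_w+\int zb\nu\,\frac{zw'}w .
\]
The middle term equals $2d\alpha$, because $z^2\Phi'-dz\Phi\in z\Pol_{d-1}$. Also $\int zb\nu/(1-\bar xz)=\overline{g(x)}$. Together with \eqref{repro}, this yields
\begin{equation}\label{key}
(d+m+1)\,\alpha=\sum_{i=1}^mT_i,\qquad T_i=\overline{g(\zeta_i)}-\zeta_i\,b(\zeta_i)G(\zeta_i).
\end{equation}

\emph{The derivative of $E$.} When $\zeta$ varies, the variation of $\Phi$ lies in $\Pol_{d-1}$ and is orthogonal to $\Phi$. Only the variation of $w$ contributes to that of $E$, so the Wirtinger derivative is
\begin{equation}\label{deriv}
\frac{\partial E}{\partial\zeta_i}=-E\int\frac{\nu}{z-\zeta_i}=-E\,b(\zeta_i)g(\zeta_i).
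\end{equation}
We now show that $|T_i|\le1$ at a critical point.

\emph{A zero on the circle.} Let $|\zeta_i|=1$. By \eqref{deriv} and \eqref{Gg}, the derivative of $E$ with respect to $\arg\zeta_i$ is $2E\operatorname{Im}G(\zeta_i)$, so $G(\zeta_i)$ is real. On the circle, $\operatorname{Re}\,z/(z-\zeta_i)=1/2$, and hence $G(\zeta_i)=1/2$. As $|b(\zeta_i)|=1$, equation \eqref{Gg} gives $\overline{g(\zeta_i)}=-\zeta_ib(\zeta_i)/2$. Thus
\begin{equation}\label{boundary}
T_i=-\zeta_i\,b(\zeta_i),\qquad |T_i|=1.
\end{equation}

\emph{A zero inside the disk.} Let $|\zeta_i|<1$. Now \eqref{deriv} gives $b(\zeta_i)g(\zeta_i)=0$, and so $G(\zeta_i)=1$. If $g(\zeta_i)=0$, then $|T_i|=|\zeta_ib(\zeta_i)|\le1$. Otherwise $b(\zeta_i)=0$ and $|T_i|=|g(\zeta_i)|$. In the open disk $\operatorname{Re}G>1/2$, so $g/G$ is analytic there and
\[
\Big|x\,b(x)\frac{g(x)}{G(x)}\Big|=\Big|1-\frac1{G(x)}\Big|<1 .
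\]
Since $|xb(x)|\to1$ uniformly as $|x|\to1$, the maximum principle gives $|g/G|\le1$. In particular $|g(\zeta_i)|\le1$.

The inequality now follows from \eqref{key}. At $\zeta=(1,\dots,1)$, the $m$ derivatives along the circle are equal by symmetry. Their sum is zero, because rotating all the zeros together leaves $E$ unchanged. So this point is critical, and by \eqref{boundary} all the $T_i$ equal the same number of modulus one.
\end{proof}

A maximizer of $E_d$ is not known in advance to maximize $E_{d+1}$. This causes no difficulty if we compare the two maxima and work backward from $d=\infty$.

\begin{claim}\label{ma}
Let $U$ be monic of degree $m\ge0$, with all its zeros in the closed unit disk. For every $n\ge m$,
\[
E_{n-m}(|U|^2)\le B(n,m),
\]
with equality for $U=(z-1)^m$.
\end{claim}

\begin{proof}
For $m=0$ both sides equal one. For $m\ge1$, let $M_n$ be the maximum of $E_{n-m}(w_\zeta)$ over the closed polydisk. At a maximizer $\zeta$, Theorem~\ref{szego} and Claim~\ref{critical} give
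\[
M_{n+1}\ge E_{n-m+1}(w_\zeta)=(1-|\alpha_{n-m}|^2)M_n\ge\Big(1-\frac{m^2}{(n+1)^2}\Big)M_n .
\]
By \eqref{Brec}, the ratio $M_n/B(n,m)$ is nondecreasing in $n$.

Jensen's formula gives $\int\log w_\zeta=0$. So the continuous functions $\zeta\mapsto E_d(w_\zeta)$ decrease pointwise to $1$, and by Dini's theorem they do so uniformly. Hence $M_n/B(n,m)\to1$, which forces $M_n\le B(n,m)$ for every $n$.

For $\zeta=(1,\dots,1)$, the equality in Claim~\ref{critical} shows that $E_{n-m}(w_\zeta)/B(n,m)$ does not depend on $n$. Its limit is $1$.
\end{proof}

The value for $(z-1)^m$ is classical; compare the partial autocorrelations in [Hosking, 1981] \cite{Ho}. The new assertion is that no other choice of zeros exceeds it.

We now combine the two steps. Fix $1\le k\le p$, and put $n=p-1$, $m=p-k$ and $\lambda=\lambda_{m+1}(\Gamma_p)$. The Toeplitz matrix $\lambda I-\Gamma_p$ has at most $m$ negative eigenvalues. Let $U$ be given by Claim~\ref{toeplitz}. For every monic $q$ of degree $n-m$,
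\[
\sigma_n^2\le\int|Uq|^2\,d\mu\le\lambda\int|Uq|^2 .
\]
Minimizing over $q$ and using Claim~\ref{ma}, we get $\sigma_n^2\le\lambda B(n,m)$. By \eqref{ratio}, $\lambda_k(V_p)\le\Lambda_{p,k}$.

To see that the bound is sharp, add $m$ strong, nearly equal frequencies to white noise. For small $\delta>0$, let $Z_\delta=\{e^{i\delta(j-(m+1)/2)}:1\le j\le m\}$, a set closed under conjugation. Let $U_\delta$ be the monic polynomial with these zeros. Let $\mu_t$ be $d\theta/2\pi$ plus a mass $t$ at each point of $Z_\delta$. Its matrix $\Gamma_p$ is the identity plus a positive semidefinite matrix of rank $m$, so the $k$ smallest eigenvalues equal $1$.

The Yule--Walker equations of order $n$ produce a causal AR($n$) series with the same $\gamma_0,\dots,\gamma_n$. This series is also AR($p$), and for it $\sigma_p^2=\sigma_n^2=E_n(\mu_t)$. Hence
\[
\lambda_1(V_p)=\dots=\lambda_k(V_p)=E_n(\mu_t).
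\]
Testing with multiples of $U_\delta$ gives $E_n(\mu_t)\le E_{n-m}(|U_\delta|^2)$. As $t\to\infty$, the minimizers therefore have bounded coefficients, and their values on $Z_\delta$ tend to zero. Every limit point is a monic multiple of $U_\delta$, so $E_n(\mu_t)\to E_{n-m}(|U_\delta|^2)$. As $\delta\to0$, this tends to $B(n,m)$ by Claim~\ref{ma}.

Finally, \eqref{Lambda} gives
\[
\frac{\Lambda_{p+1,k}}{\Lambda_{p,k}}=\frac{(2p-k)(2p-k+1)}{p^2}>1,\qquad
\frac{\Lambda_{p+1,k+1}}{\Lambda_{p,k}}=\frac{k(2p-k)}{p^2}\le1 .
\]
This completes the proof of the main result.

\begin{theorem}\label{main}
For every stationary series whose spectral measure has infinite support, and all $1\le k\le p$,
\[
\lambda_k(V_p)\le\Lambda_{p,k}=\binom{2p-2}{p-1}\Big/\binom{2p-2}{k-1}.
\]
For each $p$ and $k$, the supremum of $\lambda_k(V_p)$ over causal AR($p$) series equals $\Lambda_{p,k}$. The worst-case spectra interlace:
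\[
\Lambda_{p+1,k}>\Lambda_{p,k}\ge\Lambda_{p+1,k+1}.\qquad\square
\]
\end{theorem}

\section{Generalized Variance and Other Models}
The ceilings $\Lambda_{p,k}$ are approached by different series for different $k$. We can also find exactly how large the top $k$ eigenvalues can be together, as measured by their product.

Put $m=p-k$, and let $e_k(A)$ be the $k$-th elementary symmetric function of the eigenvalues of $A$. We have $\det\Gamma_p=\det\Gamma_m\cdot\sigma_m^2\cdots\sigma_{p-1}^2\ge\sigma_p^{2k}\det\Gamma_m$, where $\det\Gamma_0=1$. Therefore
\[
\lambda_1(V_p)\cdots\lambda_k(V_p)\le e_k(V_p)=\sigma_p^{2k}\,\frac{e_m(\Gamma_p)}{\det\Gamma_p}\le\frac{e_m(\Gamma_p)}{\det\Gamma_m}.
\]
The numerator is the sum of the principal $m\times m$ minors of $\Gamma_p$. By Andr\'eief's identity, the minor with indices $0\le r_1<\dots<r_m<p$ is
\[
\frac1{m!}\int\big|\det(z_i^{r_j})\big|^2\,d\mu(z_1)\cdots d\mu(z_m).
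\]
The determinant is, up to sign, the Vandermonde determinant times a Schur polynomial $s_\tau(z_1,\dots,z_m)$. As the indices vary, $\tau$ runs over the partitions with at most $m$ parts, each at most $k$. Schur polynomials have nonnegative coefficients, so each minor is at most $s_\tau(1,\dots,1)^2\det\Gamma_m$. Hence
\[
e_k(V_p)\le\sum_\tau s_\tau(1,\dots,1)^2 .
\]
This sum counts the plane partitions in an $m\times m\times k$ box, as one sees by cutting a plane partition along its diagonal into two tableaux of shape $\tau$. By MacMahon's formula it equals $\prod_{d=0}^{k-1}B(m+d,m)$. These facts are in \cite[Chapter 7]{St}.

For sharpness, take the AR($m$) series with spectral density $|z-r|^{-2m}$, where $0<r<1$. For $j\ge m$ it has $\Phi_j=z^{j-m}(z-r)^m$ and $\sigma_j^2=1$. If $\phi_j\in\mathbb R^p$ is the coefficient vector of $\Phi_j$, orthogonality gives $\Gamma_p^{-1}=\sum_{j<p}\phi_j\phi_j^T/\sigma_j^2$. So $V_p\succeq LL^T$, where $L$ has the $k$ columns $\phi_m,\dots,\phi_{p-1}$. It follows that
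\[
\lambda_1(V_p)\cdots\lambda_k(V_p)\ge\det(L^TL)=\prod_{d=0}^{k-1}E_d(|z-r|^{2m}).
\]
Letting $r\to1$ and using Claim~\ref{ma}, we obtain the following.

\begin{theorem}
Let $1\le k\le p$ and $m=p-k$. Over causal AR($p$) series, both $\lambda_1(V_p)\cdots\lambda_k(V_p)$ and $e_k(V_p)$ have supremum
\[
\prod_{d=0}^{k-1}\frac{d!\,(2m+d)!}{((m+d)!)^2},
\]
the number of plane partitions in an $m\times m\times k$ box. In particular, the trace of $V_p$ has the same supremum $\binom{2p-2}{p-1}$ as its spectral radius. $\square$
\end{theorem}

\subsection{ARMA Models}
Consider a causal, invertible ARMA($p,q$) model whose autoregressive and moving average polynomials have no common zero. The Gaussian maximum likelihood estimate has asymptotic covariance $W=J^{-1}$. Here $J$ is the covariance matrix of
\[
(u_t,\dots,u_{t-p+1},v_t,\dots,v_{t-q+1}),
\]
where $u$ and $v$ are the autoregressions defined by the two polynomials and driven by the same noise of unit variance \cite[Section 8.8]{BD}. If $p=0$, then $W$ is the matrix $V_q$ of $v$, so Theorem~\ref{main} applies unchanged to pure moving averages.

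In general the two polynomials play symmetric roles, and we may assume $q\le p$. The leading $p\times p$ block of $J$ is the inverse of the matrix $V_p$ of $u$. By Cauchy's theorem, the $j$-th smallest eigenvalue of this block is at most the $(q+j)$-th smallest eigenvalue of $J$. Hence $\lambda_{q+j}(W)\le\lambda_j(V_p)$. On the other hand, let both polynomials tend to $1$ while remaining coprime and of exact degrees $p$ and $q$. Then $J$ tends to a matrix of rank $p$, since $u=v$ in the limit, and so $\lambda_q(W)\to\infty$.

\begin{corollary}\label{arma}
Over ARMA($p,q$) models, exactly the $\min(p,q)$ largest eigenvalues of $W$ are unbounded. The others satisfy
\[
\lambda_{\min(p,q)+j}(W)\le\Lambda_{\max(p,q),\,j},\qquad 1\le j\le\max(p,q).\qquad\square
\]
\end{corollary}

\subsection{Exponential Sums}
Claim~\ref{ma} also controls the extrapolation of a signal made of $m$ exponentials. Let $f(t)=\sum_{j=1}^mc_je^{\omega_jt}$ with $\operatorname{Re}\omega_j\ge0$, and fix $n\ge m$. The samples $x_l=f(1-l/n)$ are linear combinations of the sequences $\zeta_j^l$, where $\zeta_j=e^{-\omega_j/n}$ lies in the closed unit disk.

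By Claim~\ref{ma}, some polynomial $z^n+\sum_{l<n}P_lz^l$ vanishes at all the $\zeta_j$ and has $\sum_{l<n}|P_l|^2\le B(n,m)-1$. Then $x_n=-\sum_{l<n}P_lx_l$, so
\[
|f(0)|^2\le\big(B(n,m)-1\big)\sum_{l=0}^{n-1}|f(1-l/n)|^2 .
\]
By \eqref{Brec}, the right side tends to $m^2\int_0^1|f(t)|^2dt$ as $n\to\infty$.

The matching lower bound is the one noted in \cite{Er}. Every polynomial of degree less than $m$ is a uniform limit on $[0,1]$ of such sums with imaginary exponents. For these polynomials, the Legendre expansion shows that the maximum of $|f(0)|^2/\int_0^1|f|^2dt$ is $1+3+\dots+(2m-1)=m^2$.

\begin{corollary}
Every sum $f(t)=\sum_{j=1}^mc_je^{\omega_jt}$ with $\operatorname{Re}\omega_j\ge0$ satisfies
\[
|f(0)|\le m\,\|f\|_{L^2[0,1]}.
\]
The constant $m$ is best possible, even for purely imaginary exponents. $\square$
\end{corollary}

\subsection{An afterthought}
When the fitted order is too small, $V_p$ is the population version of the covariance that is usually reported. The actual sampling covariance is then a sandwich matrix, to which our bounds do not apply. We also do not claim that the finite bounds in Corollary~\ref{arma} are sharp when $p$ and $q$ are both positive. Finding the exact values there, and describing the whole set of possible spectra of $V_p$, are natural next questions.

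\end{document}
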